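# Langevin Sampling of Low-Rank Adapters without a Prior: Sharp Fisher Information Bounds and the Implicit Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher information (FI) guarantees for Langevin Monte Carlo presuppose a normalizable target. Low-rank adaptation (LoRA) without a prior has none, because its potential $V(B,A)=f(BA)$ is constant along unbounded orbits. We determine what Langevin dynamics samples in this setting. For every loss and every law, we prove that the product of FI and the second moment is at least $\kappa^2$, where $\kappa$ is an explicit integer determined by the layer shapes. This inequality yields a monotonicity formula for the Langevin diffusion. As a consequence, its law at time $t$ merges in total variation, from any initialization, with the posterior under the prior $\mathcal N(0,2tI)$. The factors diverge, but the update $BA$ converges in law to an explicit posterior. The form of that posterior changes when the rank exceeds the difference between the layer's widths. The convergence results require a proper limiting posterior and a parity condition on the shapes, but no convexity, dissipativity, or functional inequality. They extend to robust adaptive LMC under state-dependent heavy-tailed noise.

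## 1 Introduction

We study Langevin dynamics for a potential $V:\mathbb R^d\to\mathbb R$ that depends on its argument only through products of matrices. When $e^{-V}$ is integrable, relative Fisher information measures the progress of such dynamics without any assumption of log-concavity (Balasubramanian et al., 2022). Sahin et al. (2026) extended this framework to generalized smoothness and to state-dependent heavy-tailed noise, which they call the BG-$p$ oracle. They applied their robust adaptive LMC (RA-LMC) to Bayesian fine-tuning with LoRA (Hu et al., 2022), where a weight update is written as $W=BA$ with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$.

Sahin et al. found that a Gaussian prior made no meaningful difference, and their reported experiments omit it. In that case there is no target distribution. Indeed, if $e^{-f(BA)}$ were integrable, its normalization would be invariant under $(B,A)\mapsto(2B,A/2)$, and $\|B\|$ would have the same law as $2\|B\|$. Generalized smoothness can fail as well. For $f(W)=\|W\|^2/2$, the gradient of $V$ vanishes on $\{A=0\}$ while its Hessian is unbounded there.

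FI remains well defined, since it does not involve the normalizing constant. This leads to our question: **what does Langevin LoRA sample when there is no prior, and how fast does its FI decay?**

The process has no stationary law, and $BA$ is not a Markov process. Moreover, the factors can escape in several ways, because each of the $r$ directions of the adapter can become large in either $B$ or $A$. For a general improper target, the escape route may depend on the initial point. For example, when $V(x)=-\log(1+x^2)$ on the line, the diffusion tends to $+\infty$ with probability $\frac12+\frac1\pi\arctan x_0$. We show that LoRA selects a single route and forgets its initialization.

### 1.1 Contributions

Our main tool is a vector field that preserves $BA$, has length $\|x\|$, and has divergence at least $\kappa$. The same number $\kappa$ turns out to be the volume growth exponent of $e^{-V}\mathrm dx$.

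- **A sharp FI inequality.** Every law with FI at most $\varepsilon$ has second moment at least $\kappa^2/\varepsilon$, whatever the loss and whatever algorithm produced the law.
- **The exact FI rate.** Along the diffusion, FI integrated over $[0,T]$ equals $\frac\kappa2\log T$ up to a bounded error. We give a two-sided non-asymptotic bound.
- **The implicit posterior.** We identify the law of the factors at large times and the limit law of $BA$, both in total variation. We also show that averages along a single run do not converge to this limit.
- **Robust adaptive sampling.** RA-LMC with decreasing steps and growing batches has the same limit under a BG-$p$ oracle.

To our knowledge, these are the first convergence guarantees for Langevin sampling of unregularized LoRA. Appendix B discusses earlier work.

## 2 Preliminaries

**Notation:** Norms are Euclidean or Frobenius. The parameter $x=(B_j,A_j)_{j\le N}\in\mathbb R^d$ collects the factors of $N$ layers, each with $1\le r<\min\{m,n\}$. We omit the layer index when discussing one layer. For a loss $f$, which may couple the layers, set
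$$P(x):=(B_jA_j)_{j\le N},\qquad V:=f\circ P,\qquad \rho(\mathrm dx):=e^{-V(x)}\mathrm dx .$$
We write $P'_x$ for the differential of $P$ and $P_\#\mu$ for the law of $P(X)$ when $X\sim\mu$. Constants $C$ may change from line to line.

**Definition 2.1.** Let $\varrho$ be a measure with a positive continuous density and possibly infinite mass. For a probability measure $\mu=\psi^2\varrho$ with $\psi\geq0$, set $\mathrm{FI}(\mu\|\varrho):=4\int\|\nabla\psi\|^2\mathrm d\varrho$. The value is $+\infty$ if no such $\psi\in W^{1,2}_{\rm loc}$ exists.

**Langevin Sampling:** Let $\mu_t$ be the law of the diffusion
$$\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm d\beta_t, \tag{1}$$
where $\beta$ is a standard Brownian motion. We compare $\mu_t$ with the posteriors under the priors $\mathcal N(0,2sI)$,
$$\pi_s:=Z_s^{-1}e^{-\|x\|^2/4s}\rho,\qquad Z_s:=\int e^{-\|x\|^2/4s}\,\mathrm d\rho .$$

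**Layer Shapes:** For each layer, choose nonnegative integers $k+l=r$ that maximize
$$(m-n)(k-l)+2kl=\tfrac12\big[r^2+(m-n)^2-(k-l-m+n)^2\big].$$
The maximum equals $r|m-n|$ if $|m-n|\ge r$, and $\lfloor (r^2+(m-n)^2)/2\rfloor$ otherwise. Let $\kappa$ be the sum of these maxima over the layers.

**Assumption 2.2 (Shapes).** In each layer, either $|m-n|\ge r$ or $m+n+r$ is even.

This holds whenever the ranks and widths are even. It implies that $\kappa>0$ and that the maximizer is unique: $k-l$ is $m-n$ truncated to $[-r,r]$.

**Definition 2.3 (Implicit prior).** For a pair $E=(E_1,E_2)$ of subspaces $E_1\subset\mathbb R^m$ and $E_2\subset\mathbb R^n$, of dimensions $k$ and $l$, let
$$\mathcal T_E:=\{W_1+W_2:\ \text{the columns of }W_1\text{ lie in }E_1,\ \text{the rows of }W_2\text{ lie in }E_2\}.$$
This is a linear space of dimension $kn+lm-kl$, and its elements have rank at most $r$. The implicit prior of the layer is the average of Lebesgue measure on $\mathcal T_E$ over uniformly distributed $E$. Let $\mathfrak m$ be the product of these measures over the layers.

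The sum of $kn+lm-kl$ over the layers equals $c:=(d-\kappa)/2$.

**Assumption 2.4 (Loss).** The loss $f$ is $C^2$, is bounded below, has a bounded Hessian, and satisfies $\int e^{-f}\mathrm d\mathfrak m<\infty$.

We call the probability measure $\nu\propto e^{-f}\mathfrak m$ the *implicit posterior*. Integrability holds if $f(W)\ge(c+1)\log(1+\|W\|)-C$, and it allows arbitrary multimodality.

## 3 Methods

We first prove an inequality that constrains every sampler. We then use it to analyze the diffusion, and finally transfer the conclusion to RA-LMC. All proofs are in Appendix A.

### 3.1 Fisher Information under the LoRA Symmetry

For any $r\times r$ matrix $J$, the direction $(BJ,-JA)$ leaves $BA$ unchanged to first order. We choose $J$ as a function of the point. It is the reflection that equals $+1$ on the top $k$ eigenvectors of $B^\top B-AA^\top$ and $-1$ on the others. The rotation of these eigenvectors contributes at least $2kl$ to the divergence of the resulting field.

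**Theorem 3.1.** *For all layer shapes, every $f\in C^1$, and every probability measure $\mu$ with finite second moment,*
$$\mathrm{FI}(\mu\|\rho)\;\mathbb E_\mu\|X\|^2\ \ge\ \kappa^2 .$$
*Under Assumptions 2.2 and 2.4, the constant is optimal for each loss $f$.*

The next result identifies $\kappa$ with the growth exponent of $\rho$.

**Proposition 3.2.** *Under Assumptions 2.2 and 2.4, $s^{-\kappa/2}Z_s$ increases to a finite limit $\bar Z$ as $s\to\infty$, and $P_\#\pi_s\to\nu$ in total variation.*

**Remark 1.** We have $\kappa=d-4\lambda$, where $\lambda$ is the sum over layers of the learning coefficients of reduced-rank regression at true rank zero (Aoyagi and Watanabe, 2005). These coefficients therefore determine the best constant in an FI inequality.

### 3.2 Langevin Dynamics without a Prior

We compare $\mu_t$ with the Gaussian-prior posterior at the scale
$$s(t):=\frac{\mathbb E\|X_t\|^2}{2\kappa}.$$
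With $s_0:=s(0)$, the usual initial KL divergence is replaced by
$$K_0:=\mathrm{KL}(\mu_0\|\pi_{s_0})+\log\frac{\bar Z s_0^{\kappa/2}}{Z_{s_0}} .$$

**Theorem 3.3.** *Suppose Assumptions 2.2 and 2.4 hold, and $\mu_0$ has a bounded, compactly supported density. Then*
$$\sup_{t\ge0}\mathrm{KL}(\mu_t\|\pi_{s(t)})\le K_0,\qquad \int_0^\infty\mathrm{FI}(\mu_t\|\pi_{s(t)})\,\mathrm dt\le2K_0,$$
*and $s(t)/t\to1$. Moreover, for every $T>0$,*
$$\left|\int_0^T\mathrm{FI}(\mu_t\|\rho)\,\mathrm dt-\frac\kappa2\log\Big(1+\frac T{s_0}\Big)\right|\le2K_0 .$$

**Remark 2.** For a normalizable target, the average of FI over $[0,T]$ is at most the initial KL divergence divided by $T$. Here the average is asymptotic to $\kappa\log T/(2T)$, with a leading constant that does not depend on the loss.

The KL bound keeps the process away from escape routes that have vanishing mass under $\pi_s$. The FI bound forces equilibrium on the remaining route, which is connected. Together they give our main result.

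**Theorem 3.4.** *Under Assumptions 2.2 and 2.4, for every initial law,*
$$\|\mu_t-\pi_t\|_{\rm TV}\to0\qquad\text{and}\qquad\|P_\#\mu_t-\nu\|_{\rm TV}\to0 .$$
*In each layer, the $k$ largest singular values of $B_t$ and the $l$ largest singular values of $A_t$ are of order $\sqrt t$ in probability. All the others are $O(t^{-1/2})$ in probability.*

The subspaces carrying the large singular values move only on the scale of $\log t$. This rules out the usual law of large numbers.

**Proposition 3.5.** *Under the same assumptions, the occupation measures $T^{-1}\int_0^T\delta_{P(X_t)}\mathrm dt$ do not converge weakly to $\nu$ in probability.*

**Remark 3.** Averaging a bounded prediction over the endpoints of many long independent runs is therefore consistent for its mean under $\nu$. Averaging along one run is not consistent in general.

### 3.3 RA-LMC under State-Dependent Heavy-Tailed Noise

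A BG-$p$ oracle $\mathcal G$, with $1<p\le2$, is unbiased and satisfies
$$\mathbb E\|\mathcal G(x,\xi)-\nabla V(x)\|^p\le\Sigma(x)^p:=c_1\|x\|^p+c_0 .$$
LoRA produces this growth by itself. If $G$ is an unbiased estimate of $\nabla f$ whose error has $p$-th moment at most $c_1$, then $(GA^\top,B^\top G)$ is a BG-$p$ oracle with $c_0=0$.

At iteration $i$, RA-LMC averages $b_i$ robust replicates. Each replicate takes the geometric median of three oracle calls and adds the residual of a fourth call, clipped at radius $\Sigma(X_{\tau_i})b_i^{1/p}$. Let $F_i$ be the negative of this average, and put $\zeta_i:=F_i+\nabla V(X_{\tau_i})$. Sahin et al. (2026, Appendix A) prove that, conditionally on the past,
$$\mathbb E\|\zeta_i\|^2\le C_p\,\Sigma(X_{\tau_i})^2\,b_i^{-2(p-1)/p}. \tag{2}$$
For $\omega_1\ge0$, $\omega_2>0$, and $0<\gamma\le1$, the step size and interpolation are
$$H_i=\frac{h_i}{1+\omega_1\|F_i\|^\gamma+\omega_2\Sigma(X_{\tau_i})^2},\qquad X_t=X_{\tau_i}+(t-\tau_i)F_i+\sqrt2(\beta_t-\beta_{\tau_i}),$$
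where $\tau_0=0$ and $\tau_i\le t\le\tau_{i+1}:=\tau_i+H_i$.

**Theorem 3.6.** *Suppose Assumptions 2.2 and 2.4 hold, $\nabla f$ is bounded, and $c_1>0$. If*
$$\sum_ih_i=\infty,\qquad\sum_ih_i^2<\infty,\qquad\sum_ih_ib_i^{-2(p-1)/p}<\infty,$$
*then $\tau_i\to\infty$ almost surely, and Theorem 3.4 holds for the law of RA-LMC.*

## 4 Examples

**Rectangular layers.** If $m\ge n+r$, then $k=r$, so $B_t$ grows and $A_t$ shrinks. The implicit prior is the law of $UM$, where $U$ is a uniform orthonormal $r$-frame and $M\in\mathbb R^{r\times n}$ has a flat prior. Its singular values have density proportional to $\prod_i\sigma_i^{n-r}\prod_{i<j}|\sigma_i^2-\sigma_j^2|$.

**Square layers.** If $m=n$ and $r$ is even, then $k=l=r/2$ and $\kappa=r^2/2$. The adapter splits spontaneously: half of its directions grow in $B$, and half grow in $A$.

**Quadratic loss.** For one layer and $f(W)=\|W\|^2/2$, the law of $\|B_tA_t\|^2$ tends to $\chi^2_c$. For a square layer, $c=rn-r^2/4$. When $r\ll n$, this is about half the dimension $2rn-r^2$ of the set of rank-$r$ matrices.

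## 5 Conclusion

Running Langevin LoRA for time $t$ without a prior is asymptotically equivalent to imposing a Gaussian prior of variance $2t$ on the factors. The update has an explicit limit law, and one integer governs both the divergence of the factors and the decay of FI.

The results have three limitations:

- For shapes excluded by Assumption 2.2, two values of $k$ tie, and we prove only the inequality of Theorem 3.1.
- We give no rate in total variation.
- The results do not cover the AdamW updates in the experiments of Sahin et al., and we have not verified Assumption 2.4 for language-model losses.

## References

- Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18.
- Arora, S., Cohen, N., and Hazan, E. (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
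- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, M. (2022). Towards a theory of non-log-concave sampling. *COLT*.
- Chen, F., Chewi, S., Rakhlin, A., and Zhang, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Chewi, S. and Wibisono, A. (2026). Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.
- Dolbeault, J. and Toscani, G. (2011). Fast diffusion equations: Matching large time asymptotics by relative entropy methods. *Kinetic and Related Models*, 4.
- Du, S. S., Hu, W., and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Ferry, K., Monod, A., and Yano, K. (2026). Singular geometry of low-rank adaptation. arXiv:2610.32854.
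- Gelfand, A. E. and Sahu, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models. *JASA*, 94.
- Graczyk, P. and Małecki, J. (2019). On squared Bessel particle systems. *Bernoulli*, 25.
- Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *JASA*, 91.
- Hu, E. J. et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- Hwang, C.-R. (1980). Laplace's method revisited: Weak convergence of probability measures. *Annals of Probability*, 8.
- Kuśmierczyk, T., de Souza da Silva, E., and Sendera, M. (2026). Prior predictive matching for Bayesian LoRA. arXiv:2610.35457.
- Menon, G., Stromme, A. J., and Vacher, A. (2026). On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257.
- Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80.
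- Sahin, M. B., Kaya, E. C., Fazla, A., Sharif, B., and Hashemi, A. (2026). Robust Langevin sampling under state-dependent heavy-tailed noise with applications to LLM fine-tuning. arXiv:2610.12865.
- Sun, Z., Kumar, D., Frangi, A. F., Mukherjee, A., and Sun, M. (2026). Convergent stochastic training of multi-headed attention and understanding LoRA. arXiv:2605.07959.

## A Proofs

### A.1 Proof of Theorem 3.1

**Lemma A.1 (An expanding symmetry).** *There is a vector field $\Xi$ with $\|\Xi(x)\|=\|x\|$ and $P'_x\Xi(x)=0$ almost everywhere, such that*
$$\kappa\int g\,\mathrm dx\le-\int\langle\Xi,\nabla g\rangle\,\mathrm dx \tag{3}$$
*whenever $g\in W^{1,1}_{\rm loc}$ is nonnegative and both integrands are integrable.*

*Proof.* It suffices to construct the field for one layer, since divergences add over layers. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $Q:=B^\top B-AA^\top$, and set
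$$\Phi(x):=\sum_{i\le k}\lambda_i-\sum_{i>k}\lambda_i=\max_J\operatorname{tr}(JQ).$$
The maximum is over symmetric orthogonal $J$ with $k$ positive eigenvalues. Each function
$$\operatorname{tr}(JQ)+\|x\|^2=\operatorname{tr}\big(B(I+J)B^\top\big)+\operatorname{tr}\big(A^\top(I-J)A\big)$$
is convex, so $\Phi+\|x\|^2$ is convex.

The eigenvalues are simple on an open set of full measure, because the discriminant of $Q$ is a nonzero polynomial. On that set $\Phi$ is smooth, and
$$\Xi:=\tfrac12\nabla\Phi=(BJ,-JA)$$
with the maximizing $J$. Hence $\|\Xi\|=\|x\|$ and $P'_x\Xi=BJA-BJA=0$.

Fix a point of this set and an orthonormal eigenbasis $(e_i)$ of $Q$ at that point. Write $Q_{ij}=e_i^\top Qe_j$ and $S_i=\|Be_i\|^2+\|A^\top e_i\|^2$. Since $\lambda_i=\|Be_i\|^2-\|A^\top e_i\|^2$, we have $S_i\ge|\lambda_i|$. Direct differentiation gives $\Delta Q_{ii}=2(m-n)$ and, for $i\ne j$, $\|\nabla Q_{ij}\|^2=S_i+S_j$. Second-order eigenvalue perturbation yields
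$$\Delta\lambda_i=2(m-n)+2\sum_{j\ne i}\frac{S_i+S_j}{\lambda_i-\lambda_j}.$$
In the signed sum defining $\Phi$, pairs within the same group cancel. Therefore
$$\operatorname{div}\Xi=(m-n)(k-l)+2\sum_{i\le k<j}\frac{S_i+S_j}{\lambda_i-\lambda_j}\ \ge\ (m-n)(k-l)+2kl=\kappa .$$

By convexity, the distributional Laplacian of $\Phi$ is a measure whose singular part is nonnegative. Thus $\operatorname{div}\Xi\ge\kappa$ in the sense of distributions. Since $\Xi$ is locally bounded, mollification allows us to test against $g\chi(\cdot/R)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. The term containing $\nabla\chi$ is at most $C\int_{\|x\|\ge R}g$. Letting $R\to\infty$ proves (3). ∎

Let $\mu=\psi^2\rho$ have finite FI. Apply (3) to $g=\psi^2e^{-V}$. Since $\langle\Xi,\nabla V\rangle=0$,
$$\kappa\le-2\int\psi\langle\Xi,\nabla\psi\rangle\,\mathrm d\rho\le\big(\mathrm{FI}(\mu\|\rho)\,\mathbb E_\mu\|X\|^2\big)^{1/2}.$$
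Optimality is proved at the end of Section A.3. ∎

### A.2 Proof of Proposition 3.2

Assumptions 2.2 and 2.4 hold from now on. We construct coordinates near one escape route and show that they capture almost all the mass of $\pi_s$.

Let $\mathcal Z$ be the product over layers of the sets
$$\{(B,A):BA=0,\ \operatorname{rank}B=k,\ \operatorname{rank}A=l\}.$$
For $z\in\mathcal Z$, let $E(z)$ consist of the column space of $B$ and the row space of $A$ in each layer.

**Lemma A.2 (Coordinates at infinity).** *The set $\mathcal Z$ is a connected submanifold of codimension $c$. The map $P'_z$ is an isomorphism from the normal space at $z$ onto the product of the spaces $\mathcal T_{E(z)}$. On the normal bundle $\mathcal M$, define*
$$\iota_s(z,w):=\sqrt s\,z+w/\sqrt s .$$
*On each compact subset of $\mathcal M$, the map $\iota_s$ is a diffeomorphism onto its image for large $s$. Its Jacobian with respect to $\mathrm dz\,\mathrm dw$ is $s^{\kappa/2}(1+o(1))$, and, uniformly on that set,*
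$$P(\iota_s(z,w))\to P'_zw,\qquad\|\iota_s(z,w)\|^2/s\to\|z\|^2 .$$

*Proof.* In one layer, a point of $\mathcal Z$ corresponds smoothly to three objects: an $l$-dimensional subspace $L=\ker B=\operatorname{im}A$ of $\mathbb R^r$, an injection $L^\perp\to\mathbb R^m$, and a surjection $\mathbb R^n\to L$. These form a manifold of dimension $kl+mk+nl$, which is connected because $k<m$ and $l<n$. Its codimension is $kn+lm-kl$.

The differential $(\dot B,\dot A)\mapsto\dot BA+B\dot A$ vanishes on the tangent space and has image $\mathcal T_{E(z)}$. Counting dimensions gives the isomorphism.

Finally, $\iota_s(z,w)=\sqrt s(z+w/s)$. The tubular neighborhood theorem gives the diffeomorphism property and the Jacobian $s^{d/2-c}(1+o(1))$. Bilinearity gives $P(\iota_s(z,w))=P'_zw+P(w)/s$. ∎

**Lemma A.3 (Other routes have negligible mass).** *The measures*
$$s^{-\kappa/2}e^{-\|P(x)\|^2/4-\|x\|^2/4s}\,\mathrm dx,\qquad s\ge1,$$
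*have bounded mass. For each $\epsilon>0$, there is a compact $\mathcal C\subset\mathcal M$ such that their mass outside $\iota_s(\mathcal C)$ is at most $\epsilon$ for large $s$.*

*Proof.* The measures factorize, so consider one layer. After the substitution $x=\sqrt s\,y$ with $y=(B,A)$, the measure is
$$s^ce^{-(s^2\|BA\|^2+\|y\|^2)/4}\,\mathrm dy .$$
Integrating over $A$ gives $Cs^c\det(I+s^2B^\top B)^{-n/2}e^{-\|B\|^2/4}$. The singular values $\sigma_1\ge\dots\ge\sigma_r$ of $B$ have Jacobian $C\prod_i\sigma_i^{m-r}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Using $\sigma_i^2-\sigma_j^2\le\sigma_i^2$, we bound their density by
$$Cs^c\prod_{i=1}^r\sigma_i^{q_i-1}(1+s^2\sigma_i^2)^{-n/2}e^{-\sigma_i^2/4},\qquad q_i:=m+r-2i+1 .$$

Assumption 2.2 gives $q_i\ge n+1$ for $i\le k$, and $0<q_i\le n-1$ for $i>k$. For $i\le k$, the $i$-th factor has integral at most $Cs^{-n}$ over $(0,\infty)$, and at most $Cs^{-n}/a$ over $(0,1/a)$ for $a\geq1$. For $i>k$, its integral is at most $Cs^{-q_i}$. Since
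$$kn+\sum_{i>k}q_i=kn+lm-kl=c,$$
the total mass is bounded, and $\{\sigma_k(B)<1/a\}$ has mass at most $C/a$. By transposition, the same holds for $\{\sigma_l(A)<1/a\}$. We omit the corresponding condition when $k=0$ or $l=0$.

The set where $\|y\|>a$ or $s\|BA\|>a$ has mass at most $Ce^{-a^2/8}$. To see this, extract half of the exponent and apply the total mass bound after rescaling $y$.

It remains to cover the set
$$\{\|y\|\le a,\ s\|BA\|\le a,\ \sigma_k(B)\ge1/a,\ \sigma_l(A)\ge1/a\}.$$
As $s\to\infty$, it decreases to a compact subset of $\mathcal Z$, because $BA=0$ implies $\operatorname{rank}B+\operatorname{rank}A\le r$. For large $s$, each of its points is therefore $y=z+w'$, with $z$ in a fixed compact subset of $\mathcal Z$ and $w'$ a small normal vector. By Lemma A.2,
$$\|P(y)\|\ge\|P'_zw'\|-\|w'\|^2\ge\|w'\|/C_a .$$
Hence $w=sw'$ is bounded uniformly in $s$. Choosing $a$ large completes the proof. ∎

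Define $\mathfrak m_s:=s^{-\kappa/2}P_\#(e^{-\|x\|^2/4s}\mathrm dx)$. For continuous, compactly supported $\varphi$, the two lemmas give
$$\int\varphi\,\mathrm d\mathfrak m_s\longrightarrow\int_{\mathcal M}\varphi(P'_zw)e^{-\|z\|^2/4}\,\mathrm dz\,\mathrm dw. \tag{4}$$
Let $j(z)$ be the absolute determinant of $P'_z$ on the normal space. The measure $j(z)^{-1}e^{-\|z\|^2/4}\mathrm dz$ is finite by Lemma A.3 and Fatou's lemma. It is invariant under $O(m)\times O(n)$ in each layer, so its image under $z\mapsto E(z)$ is a multiple of the uniform law. The right side of (4) therefore equals $c_*\int\varphi\,\mathrm d\mathfrak m$ for some $c_*\in(0,\infty)$.

Next, apply (3) to $g=\varphi(P(x))e^{-\|x\|^2/4s}$, where $\varphi\ge0$ is $C^1$ with compact support. This gives
$$\kappa\int g\le\int\frac{\|x\|^2}{2s}\,g=2s\,\partial_s\int g .$$
Thus $\mathfrak m_s$ increases with $s$, and its setwise limit is $c_*\mathfrak m$. By monotone convergence, $e^{-f}\mathfrak m_s\to c_*e^{-f}\mathfrak m$ in total variation. This proves Proposition 3.2, with $\bar Z=c_*\int e^{-f}\mathrm d\mathfrak m$. ∎

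We record a consequence. The density of $\pi_s$ in the coordinates $\iota_s$ converges locally uniformly to
$$\Pi(z,w):=\bar Z^{-1}e^{-f(P'_zw)-\|z\|^2/4}, \tag{5}$$
and $\Pi$ is a positive *probability* density on $\mathcal M$.

### A.3 Proof of Theorem 3.3

**Moments and entropy.** Let $\mathcal L$ be the generator of (1). The entries of $P$ are harmonic and $\nabla^2f$ is bounded, so $\Delta V\le C\|x\|^2$. Consequently, $\Psi:=1+V-\inf f+\|x\|^2$ satisfies
$$\mathcal L\Psi\le C\Psi-\tfrac12\|\nabla V\|^2 .$$
The diffusion does not explode, and $\mathbb E\|X_t\|^2$ and $\mathbb E\int_0^t\|\nabla V(X_u)\|^2\mathrm du$ are locally bounded in $t$. Its semigroup $(\mathsf S_t)$ is symmetric on $L^2(\rho)$, with Dirichlet form $\int\|\nabla\phi\|^2\mathrm d\rho$ (Bakry et al., 2014).

Write $u_t=\mathrm d\mu_t/\mathrm d\rho$, $I(t)=\mathrm{FI}(\mu_t\|\rho)$, and $\mathcal E(t)=\int u_t\log u_t\,\mathrm d\rho$. The entropy is finite because $u_t$ is bounded, the second moment is finite, and $\mathrm{KL}(\mu_t\|\pi_1)\ge0$. De Bruijn's identity
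$$\mathcal E(t)=\mathcal E(0)-\int_0^tI$$
holds although $\rho$ is infinite. Indeed, differentiate $\int[(u_t+\epsilon)\log(u_t+\epsilon)-\epsilon\log\epsilon]\,\mathrm d\rho$, integrate in time, and let $\epsilon\downarrow0$. Both sides converge monotonically.

Put $v_t=-\nabla\log u_t$. Itô's formula and integration by parts give, for almost every $t$,
$$\kappa s'(t)=d-\mathbb E\langle X_t,\nabla V(X_t)\rangle=\mathbb E\langle X_t,v_t(X_t)\rangle. \tag{6}$$

**The monotonicity formula.** Define
$$D(t):=\mathrm{FI}(\mu_t\|\pi_{s(t)}),\qquad\Gamma(t):=I(t)-\frac{\kappa}{2s(t)} .$$
Theorem 3.1 says exactly that $\Gamma\ge0$. Expanding $D=\mathbb E\|v_t(X_t)-X_t/2s\|^2$ and using (6) gives $D=I-\kappa s'/s+\kappa/(2s)$. Equivalently,
$$s'=1+\frac{\Gamma-D}{\kappa}\,s. \tag{7}$$
Now set
$$K(t):=\mathrm{KL}(\mu_t\|\pi_{s(t)})+\log\frac{\bar Zs(t)^{\kappa/2}}{Z_{s(t)}}=\mathcal E(t)+\frac\kappa2\log s(t)+\frac\kappa2+\log\bar Z .$$
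Both terms in the first expression are nonnegative, the second by Proposition 3.2. By (7),
$$K'=-I+\frac{\kappa s'}{2s}=-\frac12(D+\Gamma).$$
Therefore $\mathrm{KL}(\mu_t\|\pi_{s(t)})\le K(t)\le K_0$ and $\int_0^\infty(D+\Gamma)\le2K_0$.

**The rate.** The function $g=(\Gamma-D)/\kappa$ satisfies $\int_0^\infty|g|\le2K_0/\kappa$. Solving (7) gives
$$s(T)=s_0e^{\int_0^Tg}+\int_0^Te^{\int_t^Tg}\,\mathrm dt .$$
Hence $s(T)/T\to1$ and $\big|\log\frac{s(T)}{s_0+T}\big|\le2K_0/\kappa$. The last claim of the theorem follows from
$$\int_0^TI=\frac\kappa2\log\frac{s(T)}{s_0}+K_0-K(T).\qquad∎$$

Since $\Gamma$ is integrable and $s(t)\sim t$, we also have $\liminf_{t\to\infty}s(t)\Gamma(t)=0$. Thus $\liminf_{t\to\infty}I(t)\,\mathbb E\|X_t\|^2=\kappa^2$, which proves the optimality claim in Theorem 3.1.

### A.4 Proofs of Theorem 3.4 and Proposition 3.5

The first lemma converts the bounds of Theorem 3.3 into total variation at selected times. The second extends the conclusion to nearby times.

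**Lemma A.4 (From FI to total variation).** *Suppose $s\to\infty$ along a sequence, $\mathrm{KL}(\mu^{(s)}\|\pi_s)\le K_0$, and $s\,\mathrm{FI}(\mu^{(s)}\|\pi_s)\to0$. Then $\|\mu^{(s)}-\pi_s\|_{\rm TV}\to0$.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Since $\mathcal M$ is connected, it contains a connected, relatively compact open set $O$ with smooth boundary and $\int_O\Pi>1-\epsilon$. Put $O_s=\iota_s(O)$. By (5), $\pi_s(O_s^c)\le\epsilon$ for large $s$. The entropy inequality then gives
$$\mu^{(s)}(O_s^c)\le\frac{K_0+\log2}{\log(1/\epsilon)}.$$

Write $\mu^{(s)}=\psi^2\pi_s$. For $s\ge1$, the map $\iota_s$ is $\sqrt{2s}$-Lipschitz on $\mathcal M\subset\mathbb R^{2d}$. By (5), the density of $\pi_s$ in these coordinates is bounded above and below on $O$, uniformly for large $s$. The Poincaré inequality on the fixed domain $O$ therefore provides constants $\bar\psi_s$ with
$$\int_{O_s}(\psi-\bar\psi_s)^2\mathrm d\pi_s\le C_O\,s\,\mathrm{FI}(\mu^{(s)}\|\pi_s)\to0 .$$
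These constants are bounded, so Cauchy–Schwarz gives $\int_{O_s}|\psi^2-\bar\psi_s^2|\,\mathrm d\pi_s\to0$. Consequently,
$$\|\mu^{(s)}-\pi_s\|_{\rm TV}\le\mu^{(s)}(O_s^c)+\pi_s(O_s^c)+o(1).$$
Let $\epsilon\downarrow0$. ∎

**Lemma A.5 (Slow motion).** *Let $s\ge1$, $h>0$, and $X_0\sim\pi_s$. Let $g$ be the projection onto the centered ball of radius $a\sqrt s$. Then*
$$\|\pi_s\mathsf S_h-\pi_s\|_{\rm TV}\le C\sqrt{h/s},\qquad\mathbb E\|g(X_h)-g(X_0)\|^2\le C(1+a^2)h .$$

*Proof.* Write $\pi_s=\psi^2\rho$. Proposition 3.2 gives $\mathbb E_{\pi_s}e^{\|X\|^2/8s}=Z_{2s}/Z_s\le C$. Hence $\int\|\nabla\psi\|^2\mathrm d\rho=\mathbb E_{\pi_s}\|X\|^2/16s^2\le C/s$.

The measure $\mathbb Q(\mathrm dx,\mathrm dy)=\rho(\mathrm dx)\mathsf S_h(x,\mathrm dy)$ is symmetric. By the spectral theorem,
$$\int(\phi(y)-\phi(x))^2\,\mathrm d\mathbb Q=2\langle\phi,(1-\mathsf S_h)\phi\rangle_\rho\le2h\int\|\nabla\phi\|^2\mathrm d\rho. \tag{8}$$
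The total variation distance is at most $\frac12\int|\psi(y)^2-\psi(x)^2|\,\mathrm d\mathbb Q$. Cauchy–Schwarz and (8) prove the first bound. For the second, apply (8) coordinatewise to the two differences on the right of
$$\psi(x)\big(g(y)-g(x)\big)=\big[(\psi g)(y)-(\psi g)(x)\big]-g(y)\big[\psi(y)-\psi(x)\big].\qquad∎$$

*Proof of Theorem 3.4.* For $s\le\tilde s$, we have $\pi_{\tilde s}\ge(Z_s/Z_{\tilde s})\pi_s$. Proposition 3.2 thus gives
$$\|\pi_s-\pi_{\tilde s}\|_{\rm TV}\le1-(s/\tilde s)^{\kappa/2}+o(1)\qquad\text{as }s\to\infty. \tag{9}$$

First let $\mu_0$ be as in Theorem 3.3, and fix $\eta\in(0,1/2)$. For each $t$, choose $t'\in[(1-\eta)t,t]$ with
$$D(t')\le\frac1{\eta t}\int_{t/2}^\infty D .$$
Then $s(t')D(t')\to0$, and Lemma A.4 gives $\|\mu_{t'}-\pi_{s(t')}\|_{\rm TV}\to0$. Apply the contraction $\mathsf S_{t-t'}$, followed by Lemma A.5 and (9). Since $s(t')\sim t'$,
$$\limsup_{t\to\infty}\|\mu_t-\pi_t\|_{\rm TV}\le C\sqrt\eta .$$
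Let $\eta\downarrow0$.

For an arbitrary initial law, $\mu_1$ has a density. It is therefore a total variation limit of laws with bounded, compactly supported densities. Contraction and (9) extend the conclusion to it. Proposition 3.2 then gives $P_\#\mu_t\to\nu$.

Finally, by (5), for each $\epsilon>0$ there is a compact $\mathcal C\subset\mathcal M$ with
$$\mathbb P\big(X_t\in\iota_t(\mathcal C)\big)\ge1-\epsilon\qquad\text{for all large }t. \tag{10}$$
On this event $X_t=\sqrt t\,z+w/\sqrt t$ with $(z,w)\in\mathcal C$. Weyl's inequality gives the claim about singular values. ∎

*Proof of Proposition 3.5.* Let $W_t$ be the update in the first layer, and let $\nu_1$ be the corresponding marginal of $\nu$. Define
$$\phi(E,W):=\min\{1,\operatorname{dist}(W,\mathcal T_E)\},\qquad\Lambda(\vartheta):=\min_E\int\phi(E,W)\,\vartheta(\mathrm dW).$$
The pairs $E$ form a compact space and $\phi$ is bounded and continuous, so $\Lambda$ is weakly continuous. The support of $\nu_1$ consists of all matrices of rank at most $r$, and so it lies in no proper subspace. Hence $\Lambda(\nu_1)>0$.

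Extend $E(x)$ beyond $\mathcal Z$ using the top $k$ left singular vectors of $B$ and the top $l$ right singular vectors of $A$. This map is scale invariant and continuous near $\mathcal Z$. On the event in (10), $W_t$ is bounded and $\phi(E(X_t),W_t)\to0$ uniformly.

Let $t\in[T,(1+\eta)T]$ with $\eta\le1$. By Theorem 3.4, (10), and Lemma A.5,
$$\mathbb P\big(\|X_t-X_T\|>\eta^{1/4}\sqrt T\big)\le2\epsilon+C_{\mathcal C}\sqrt\eta+o(1).$$
Uniform continuity of $E(\cdot)$ near compact subsets of $\mathcal Z$ now gives
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{T\le t\le(1+\eta)T}\mathbb E\,\phi(E(X_T),W_t)=0 .$$

Let $\vartheta_T$ be the normalized occupation measure of $W_t$ over $[T,(1+\eta)T]$. For a small fixed $\eta$, we obtain $\limsup_T\mathbb E\Lambda(\vartheta_T)<\Lambda(\nu_1)$. If the occupation measures over $[0,T]$ converged to $\nu$ in probability, then taking differences would give $\vartheta_T\to\nu_1$ in probability. This is a contradiction. ∎

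### A.5 Proof of Theorem 3.6

We show that the total squared drift error is finite almost surely, and then compare RA-LMC with the diffusion.

Since $\nabla f$ and $\nabla^2f$ are bounded and $c_1\omega_2>0$,
$$\|\nabla V(x)\|\le C\|x\|,\qquad\|\nabla^2V(x)\|\le C(1+\|x\|^2),\qquad H_i(1+\|X_{\tau_i}\|^2)\le Ch_i .$$
The bound $H_i\le h_i/(1+\omega_2\Sigma(X_{\tau_i})^2)$ does not involve the current batch. Thus (2) gives
$$\mathbb E\sum_iH_i\|\zeta_i\|^2\le C\sum_ih_ib_i^{-2(p-1)/p}<\infty. \tag{11}$$

**Nonaccumulation.** On the event $\sum_iH_i<\infty$, Cauchy–Schwarz and (11) give $\sum_iH_i\|\zeta_i\|<\infty$. The Brownian path is bounded on bounded intervals, so Grönwall's inequality shows that the iterates are bounded. Then $h_i\le C'H_i(1+\|\zeta_i\|)$ for a finite random constant $C'$. This contradicts $\sum_ih_i=\infty$, so $\tau_i\to\infty$ almost surely.

**Drift error.** Let $\delta_i$ and $\beta_i^*$ be the maxima of $\|X_t-X_{\tau_i}\|$ and $\|\beta_t-\beta_{\tau_i}\|$ over step $i$. Then
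$$\delta_i^2\le CH_i\big(h_i+H_i\|\zeta_i\|^2\big)+4(\beta_i^*)^2 .$$
The step size is chosen before the Brownian increment, so $\mathbb E[(\beta_i^*)^2/H_i]\le4d$ and $\mathbb E(\beta_i^*)^4\le Ch_i^2$. Together with (11), this shows that almost surely $\delta_i\to0$ and $\sum_ih_i^2\delta_i^2/H_i<\infty$. Once $\delta_i\le1$,
$$\int_{\tau_i}^{\tau_{i+1}}\|\nabla V(X_t)-\nabla V(X_{\tau_i})\|^2\mathrm dt\le CH_i(1+\|X_{\tau_i}\|^2)^2\delta_i^2\le C\frac{h_i^2\delta_i^2}{H_i}.$$
Hence the drift error, defined by $e_t:=F_i+\nabla V(X_t)$ on step $i$, satisfies $\int_0^\infty\|e_t\|^2\mathrm dt<\infty$ almost surely.

**Comparison.** Given $\eta>0$, choose $t_0$ with $\mathbb P(\int_{t_0}^\infty\|e_t\|^2\mathrm dt\ge\eta^2)\le\eta$. If the error accumulated after $t_0$ reaches $\eta^2$, continue the process by (1) from that time. The modified process agrees with RA-LMC with probability at least $1-\eta$. By Girsanov's theorem, its path law after $t_0$ has KL divergence at most $\eta^2/4$ from that of the diffusion started from $\operatorname{Law}(X_{t_0})$. Pinsker's inequality gives
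$$\sup_{t\ge t_0}\big\|\operatorname{Law}(X_t)-\operatorname{Law}(X_{t_0})\mathsf S_{t-t_0}\big\|_{\rm TV}\le2\eta .$$
By Theorem 3.4 and (9), $\limsup_t\|\operatorname{Law}(X_t)-\pi_t\|_{\rm TV}\le2\eta$. Let $\eta\downarrow0$. The remaining conclusions follow as in Section A.4. ∎

## B Related Work

### B.1 Fisher Information and Improper Targets

The FI guarantees of Balasubramanian et al. (2022) and Sahin et al. (2026) assume a normalizable target. So do the faster rates of Chewi and Wibisono (2026) and Chen et al. (2026). The robust estimator, the step-size rule, and bound (2) are due to Sahin et al.

Hobert and Casella (1996) showed that Gibbs samplers for improper posteriors can appear well behaved. Gelfand and Sahu (1999) studied convergence of identifiable parameters to an embedded proper posterior. In our setting, the noise and drift of $BA$ depend on the diverging factors, and the manner of their divergence determines the limiting prior.

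### B.2 Symmetry and Bayesian LoRA

Sun et al. (2026) prove a Poincaré inequality for a LoRA loss with a superquadratic regularizer, and they note the unbounded orbits of the unregularized loss. Ferry et al. (2026) study the singular geometry of LoRA under Gaussian priors, and Kuśmierczyk et al. (2026) study the choice of prior scale.

The matrix $B^\top B-AA^\top$ is the conserved imbalance of gradient flow (Arora et al., 2018; Du et al., 2018). Menon et al. (2026) analyze implicit regularization of Langevin dynamics under isometric group actions, whereas the LoRA action is not isometric. The eigenvalue interaction in Lemma A.1 resembles that of squared Bessel particle systems, in which Graczyk and Małecki (2019) found a related splitting into positive and negative particles.

### B.3 Origins of the Proof Techniques

The exponent in Proposition 3.2 is equivalent to the zero-rank case of Aoyagi and Watanabe (2005), whose formula has the same parity distinction. The limit (4) uses Laplace's method near a manifold of minimizers (Hwang, 1980). Coupling entropy with a moment goes back to Nash (1958), and comparison with a profile of matching second moment is used by Dolbeault and Toscani (2011).

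For the Euclidean heat equation, the Cramér–Rao inequality makes this kind of entropy monotone. Theorem 3.1 supplies the corresponding sharp inequality for LoRA, uniformly over the loss.
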